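# Worst-Case Tabletop Rearrangement with Overhand Grasps: A Tight Bound for Discs and a Larger Lower Bound for Every Other Convex Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many pick-and-place actions may be needed to rearrange $n$ labeled objects on a tabletop when buffer space is unlimited. For discs of arbitrary radii, the worst case was known to lie between $\lfloor 5n/3\rfloor$ and $9n/5$. It is shown here to be exactly $\lfloor 5n/3\rfloor$. The same value holds for scaled copies of any convex shape, provided that all start and goal poses have one common orientation. Once orientations may differ, the disc is the only convex shape with this guarantee. For every other convex shape, however close to a disc, the paper constructs instances with $n$ congruent objects that require $\lfloor 7n/4\rfloor$ actions. For footprints that form a family of pseudodiscs, the worst case is exactly $\lfloor 7n/4\rfloor$. The bound for discs comes from a connection between dependency graphs and the order dimension of planar maps.

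## I. Introduction

A robot that packs or sorts products often finds the goal of one object occupied by another. When such dependencies form a cycle, some object has to be set aside and grasped a second time. Grasps tend to dominate the cost of the task, so it is useful to know in advance how many may be required.

Han, Stiffler, Krontiris, Bekris, and Yu [1] formalized this task as Tabletop Object Rearrangement with Overhand grasps (TORO). They showed that the number of additional grasps is the size of a minimum feedback vertex set (FVS) of a dependency graph, and that computing it is NP-hard. Their reduction has to ensure that its graph can be realized by actual objects. This paper asks how large the FVS of a realizable graph can be. The answer limits the solution quality that any planner can guarantee, regardless of its running time.

Two variations are considered. In the first, all footprints are scaled copies of one convex shape in one orientation, as is always the case for discs. The objects can then be split into three groups, none of which contains a dependency cycle. At least a third of the objects can therefore go directly to their goals, and this fraction cannot be improved.

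In the second variation, the footprints may have different orientations. The paper shows that four congruent copies of a convex shape can all block one another if and only if the shape is not a disc. The guarantee for discs thus fails under an arbitrarily small convex deformation.

**Table I.** Worst-case number of actions for $n$ labeled objects with unlimited buffers.

| Footprints | Earlier bounds | This paper |
|---|---|---|
| Discs, equal or arbitrary radii | $\lfloor 5n/3\rfloor$ to $9n/5$ [2] | exactly $\lfloor 5n/3\rfloor$ |
| Scaled translates of one convex shape | at most $9n/5$ [2] | exactly $\lfloor 5n/3\rfloor$ |
| Pseudodiscs | $\lfloor 5n/3\rfloor$ to $9n/5$ [2] | exactly $\lfloor 7n/4\rfloor$ |
| Congruent, rotated copies of a non-circular convex shape | special shapes, e.g., [4] | at least $\lfloor 7n/4\rfloor$ for every such shape |

## II. Contribution Relative to Prior Work

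The *lifting model* of Bereg and Dumitrescu [2] counts the same actions as TORO. Their lower bound of $\lfloor 5n/3\rfloor$ repeats an example with three discs. Their upper bound of $9n/5$ combines the planarity of the overlaps with a degree count, and it extends to pseudodiscs. The later overview in [3] records the same gap. The current work closes it for discs and for pseudodiscs, and the two answers differ.

*Running buffers* were studied by Gao, Feng, Huang, and Yu [4], who minimize the number of objects set aside at one time. They note that $n$ rectangles can all block one another if they are thin enough in terms of $n$. The construction given here applies to every fixed non-circular convex shape.

*Order dimension* supplies the main tool. Dependency cycles correspond to the alternating cycles of Trotter and Moore [5]. Extending work of Schnyder [6], Brightwell and Trotter [7] proved that a 3-connected planar map with one face removed has dimension three. Felsner, Li, and Trotter [8] showed that orders of height two with planar cover graphs have dimension at most four. Planarity alone cannot give three. The step to three groups in this paper uses the fact that an object has the same size and orientation at its start and at its goal.

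This work does not address unlabeled objects, limited buffer space, or the distance traveled by the end-effector.

## III. Problem Statement

### A. Instances and Objective

An instance has objects $o_1,\dots,o_n$. Object $o_i$ has a start footprint $s_i$ and a goal footprint $g_i\ne s_i$. These are bounded open subsets of the plane, related by a rotation and a translation. The starts are pairwise disjoint, and so are the goals. Two footprints *overlap* if they intersect, so touching is allowed.

An action lifts one object and puts it down where it overlaps no other object. Buffers outside all starts and goals are always available.

**Problem 1.** Given a class of footprints, find the largest number of actions in an optimal solution, over all $n$-object instances of the class.

### B. Dependency and Overlap Graphs

Following [1], the *dependency graph* has an arc $(o_i,o_j)$ if $i\neq j$ and $g_i$ overlaps $s_j$. A coloring of the objects is *valid* if no directed cycle is monochromatic.

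The *overlap graph* $H$ is the bipartite graph on the $2n$ starts and goals with an edge $g_is_j$ for each arc $(o_i,o_j)$. The vertices $s_i$ and $g_i$ are *partners*, and $o_i$ is their *owner*. Partners are never adjacent.

**Observation III.1** ([1], [2]). *The minimum number of actions is $2n-\alpha$, where $\alpha$ is the largest number of objects that induce an acyclic subgraph of the dependency graph.*

Indeed, the objects that are grasped only once cannot form a cycle. Conversely, an acyclic set can be moved directly while all other objects wait in buffers.

Call $q$ objects *mutually blocking* if all $q(q-1)$ arcs between them are present.

**Observation III.2.** *A valid coloring with $q$ colors gives a solution with at most $2n-\lceil n/q\rceil$ actions. From $q$ mutually blocking objects, one obtains for every $n$ an instance that requires this many actions.*

For the first claim, use the largest color class. For the second, place $\lceil n/q\rceil$ translates of the example far apart and discard the surplus objects from the last one.

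## IV. TORO with Homothetic Footprints

Let $K$ be a bounded open convex set containing the origin. An instance is *$K$-homothetic* if, for each $i$, both $s_i$ and $g_i$ are translates of $r_iK$ for some $r_i>0$.

**Theorem IV.1.** *Every $K$-homothetic instance has a valid 3-coloring and can be solved with at most $\lfloor 5n/3\rfloor$ actions. For every $K$ and $n$, some instance with all $r_i=1$ requires this many.*

The proof first isolates a geometric restriction on the 4-cycles of $H$. It then treats graphs whose 4-cycles are empty, and finally handles nested 4-cycles by induction.

### A. A Restriction on 4-Cycles

In a plane drawing of $H$, call a corner of a 4-cycle *inward* if its partner lies strictly inside that cycle.

**Lemma IV.1.** *If the overlap graph of a $K$-homothetic instance has minimum degree at least two, then it has a plane drawing in which no 4-cycle has two opposite inward corners.*

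*Proof.* Let $\gamma(z)=\inf\{r>0:z\in rK\}$. This function is subadditive and positively homogeneous. For a footprint $P=c_P+r_PK$, put $d_P(z)=\gamma(z-c_P)-r_P$, so that $P=\{d_P<0\}$. Draw $P$ at its center $c_P$.

Let $sg$ be an edge. Neither footprint contains the other, since the contained one would have degree one. Hence $d_s-d_g$ takes both signs on $s\cap g$, and it vanishes at some $x\in s\cap g$. Draw the edge as the two segments $c_sx$ and $c_gx$. The bend $x$ lies in no third footprint.

Suppose that segments $c_Px$ and $c_{P'}x'$, issued from different vertices, share a point $z$. Assume that $d_{P'}(z)\le d_P(z)$. Then
$$d_{P'}(x)\le d_{P'}(z)+\gamma(x-z)\le d_P(z)+\gamma(x-z)=d_P(x)<0 .$$
So $x$ is the bend of the edge $PP'$, and both weak inequalities are equalities. By symmetry, $x'$ is the bend of the same edge. Segments issued from different vertices therefore meet only if they belong to one edge.

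As each vertex has two edges, no center lies on a segment issued from another vertex. Two segments issued from the same vertex share only its center, since otherwise one would contain the bend of the other. The drawing is thus plane.

Now take a 4-cycle with starts $s,s'$ and goals $g,g'$, where $r=r_s\ge r_{s'}$. Define
$$A=\{z:(z+rK)\cap g\ne\emptyset\}=g-rK,\qquad A'=g'-rK .$$
Both sets are convex and contain $c_s$ and $c_{s'}$. Also, $g\subseteq A$ and $g'\subseteq A'$. Hence the drawn cycle lies in $A\cup A'$. This union is star-shaped, so it contains the interior of the cycle as well.

The partner of $s$ is a translate of $rK$. If its center were inside the cycle, it would overlap $g$ or $g'$, although goals are disjoint. So $s$ is not inward. The same argument applies to the larger of the two goals. ∎

### B. Three Orders for Graphs with Empty 4-Cycles

Two published results are used.

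1. Suppose that a simple plane graph has at least four faces, every face is bounded by a 4-cycle, and every 4-cycle bounds a face. Then it is the vertex–face incidence graph of a 3-connected planar map, and either side of the bipartition can serve as the vertex set [9, Theorem 3.1].
2. The inclusion order on the vertices, edges, and all but one of the faces of a 3-connected planar map is the intersection of three linear orders [7].

**Lemma IV.2.** *Let $H_0$ be a simple plane bipartite graph, with sides called starts and goals, in which no 4-cycle encloses a vertex. Let $ab$ be an edge on the unbounded face, where $a$ is a start. There are linear orders $<_1,<_2,<_3$ on the vertices such that:*

*(i) If a start $s$ and a goal $g$ are adjacent, then $s<_kg$ for all $k$. Otherwise, $g<_ks$ for some $k$. One may take $k=1$ if $s=a$, and $k=2$ if $g=b$.*

*(ii) For every 4-cycle, with its starts named $s,s'$ and its goals named $g,g'$ in any way, there are $k\ne l$ with $s'<_ks$ and $g<_lg'$. They can be chosen so that $k=1$ if $s=a$ and $l=2$ if $g=b$.*

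*Proof.* **Step 1: Completing the graph.** Join $a$ to $b$ by a new path of length five, so that the resulting hexagon encloses the rest of $H_0$. Inside it, add new paths of length at least five, preserving bipartiteness, until the graph is 2-connected. This creates no 4-cycle and uses no face bounded by one.

Next, fill every bounded face of length at least six as follows. Insert a copy of its boundary cycle, and join each boundary vertex to its copy. Then join a new central vertex to every second vertex of the copy. Each inserted vertex has at most one old neighbor, so the only new 4-cycles are the new faces.

The resulting graph $D$ contains $H_0$ as an induced subgraph. Its bounded faces are quadrilaterals, and no 4-cycle encloses a vertex. A plane $K_{2,3}$ always has a 4-cycle that encloses a vertex. Therefore,
$$\text{any two vertices of } D \text{ have at most two common neighbors.}\tag{1}$$
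All degrees in $D$ are at least three. A hexagon vertex lies on a filled face and so gained an edge, while an inner vertex of degree two would violate (1).

Add one goal outside the hexagon, adjacent to its three starts. Two of these starts have only one common neighbor in $D$, since otherwise the hexagon goal between them would have degree two. So every 4-cycle still bounds a face.

Apply the two cited results, removing the face that corresponds to the added goal. This gives three orders on $D$. In all of them, a start precedes its neighbors. Each nonadjacent start–goal pair is *reversed* in at least one, meaning that the goal comes first.

**Step 2: Locating the extreme elements.** Suppose that the last start in some order, say $<_1$, is an inner vertex $x$. By (1), the other vertices of the faces around $x$ form an induced cycle of length at least six. In $<_1$, the starts of this cycle precede $x$ and its goals follow $x$. So its nonadjacent pairs must all be reversed in $<_2$ or $<_3$.

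Let $y$ be the first start of this cycle in $<_2$. Let $f',y,f,y',f''$ be consecutive on the cycle, with $f<_2f'$. Then $y'<_2f<_2f'$ and $y<_2y'<_2f''$. The pairs $(y',f')$ and $(y,f'')$ are thus reversed in $<_3$, which gives
$$f'<_3y'<_3f''<_3y<_3f',$$
a contradiction. Hence the last start of each order lies on the hexagon. By symmetry, so does the first goal.

Name the hexagon starts $a_1,a_2,a_3$ and the goals opposite to them $b_1,b_2,b_3$, with $a=a_1$ and $b=b_2$. An order that reverses $(a_k,b_k)$ has $a_i<b_k<a_k<b_i$ for $i\ne k$. The three pairs are therefore reversed in different orders. Number the orders so that $b_k<_ka_k$. Then $a$ is the last start in $<_1$, and $b$ is the first goal in $<_2$.

**Step 3: Proof of (i).** In $<_1$, take the goals that follow $a$ and are not adjacent to it, and move them to just before $a$. In $<_2$, take the starts that precede $b$ and are not adjacent to it, and move them to just after $b$. These moves preserve all edge relations and all reversals.

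Every nonadjacent pair containing $a$ is now reversed in $<_1$. So $a$ can also be moved to the front of $<_2$ and $<_3$. The resulting orders satisfy (i) and the conclusion of Step 2.

**Step 4: Proof of (ii).** Put $I=\{k:s'<_ks\}$ and $J=\{l:g<_lg'\}$.

By (1), $s'$ has a neighbor $y$ that is not adjacent to $s$. An order with $y<s$ belongs to $I$. If $g=b$, this order is not $<_2$, because $s<_2b\le_2y$. Symmetrically, $J$ is nonempty, and it has an element other than $1$ if $s=a$. Moreover, $1\in I$ if $s=a$, and $2\in J$ if $g=b$. This proves (ii) whenever $s=a$ or $g=b$.

In the remaining case, (ii) can fail only if $I=J=\{m\}$. Then $s'\ne a$, since $a$ comes first in two orders. So the edge $s'g'$ is not on the hexagon, and it lies on a second quadrilateral face $s'g'xy$. The degree bound gives $x\ne s$ and $y\ne g$. By (1), the pairs $(s,y)$ and $(x,g)$ are nonadjacent.

In both orders other than $<_m$, one has $s<s'<y$ and $x<g'<g$. Both pairs are thus reversed in $<_m$, which gives
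$$y<_ms<_mg<_mx<_my,$$
a contradiction. ∎

### C. Coloring the Objects

**Lemma IV.3.** *Suppose that $H$ has a plane drawing in which no 4-cycle has two opposite inward corners. Then there is a valid 3-coloring. Given an edge $ab$ on the unbounded face, the owners of $a$ and $b$ can be given different colors.*

*Proof.* Use induction on the number of objects. The claim is trivial without edges, so fix $ab$, with $a$ a start.

**Decomposition.** Call a 4-cycle *maximal* if its closed region lies in that of no other 4-cycle. Distinct maximal cycles have disjoint interiors. Otherwise, one of them has a vertex inside the other and a vertex outside it, so the two share a pair of opposite corners. Their union is then a $K_{2,4}$, whose outer 4-cycle encloses both.

Delete all vertices strictly inside maximal cycles, and call the result $H_0$. Apply Lemma IV.2 to $H_0$ and $ab$.

For a maximal cycle $Q$, let $\mathcal O_Q$ consist of the objects with one vertex strictly inside $Q$ and the other inside or on $Q$. These sets are pairwise disjoint. Name the corners of $Q$ so that the start $s'$ and the goal $g'$ are not inward. Let $s,g$ be the other two corners, and take $k\neq l$ from Lemma IV.2(ii).

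The owner of $s'$ is not in $\mathcal O_Q$, so induction applies to $\mathcal O_Q$. If $s$ and $g$ are both inward, then $sg$ lies on the unbounded face of the drawing of $\mathcal O_Q$, and their owners can be colored differently. After permuting the colors within $\mathcal O_Q$, the owner of $s$ has color $k$ if $s$ is inward, and the owner of $g$ has color $l$ if $g$ is inward.

**Levels.** For each color $m$ and each vertex $v$ of $H_0$, let $\ell_m(v)$ be the position of $v$ in $<_m$. Give all vertices inside $Q$ the common level
$$\ell_m(Q)=\begin{cases}\ell_m(s)&\text{if $s$ is inward and } m=k,\\ \ell_m(g)&\text{if $g$ is inward and } m=l,\\ \max\{\ell_m(s),\ell_m(s')\}+\tfrac12&\text{otherwise.}\end{cases}$$
This is well defined because $k\ne l$. By the choice of $k$ and $l$, it is at least the level of both start corners and at most the level of both goal corners. Hence
$$\ell_m(g_i)\ge\ell_m(s_j)\quad\text{for every arc }(o_i,o_j)\text{ and every }m.\tag{2}$$
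An object $o_i\in\mathcal O_Q$ of color $m$ satisfies $\ell_m(s_i)=\ell_m(g_i)$.

**The remaining objects.** Let $o_i$ belong to no $\mathcal O_Q$. Put $X=\{s_i\}$ if $s_i$ is in $H_0$. Otherwise, let $X$ consist of the start corners of the maximal cycle around $s_i$. Define $Y$ from $g_i$ in the same way, using goal corners.

Some $x\in X$ and $y\in Y$ are nonadjacent. If both sets are singletons, this holds because partners are nonadjacent. Otherwise, since $H_0$ has no $K_{2,3}$, complete adjacency would force $s_i$ and $g_i$ into the closed region of one maximal cycle $Q$, with one of them strictly inside. This would put $o_i$ in $\mathcal O_Q$.

Give $o_i$ a color $m$ with $y<_mx$, choosing $m=1$ if $s_i=a$ and $m=2$ if $g_i=b$. Then
$$\ell_m(s_i)\ge\ell_m(x)>\ell_m(y)\ge\ell_m(g_i).\tag{3}$$
The owner of $a$ has color 1 and the owner of $b$ has color 2. If either belongs to a set $\mathcal O_Q$, this follows from Lemma IV.2(ii).

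**Validity.** Consider a directed cycle of color $m$. The level $\ell_m$ never increases along it, so all its vertices have the same level. By (3), each of its objects belongs to some $\mathcal O_Q$.

Let $(o_i,o_j)$ be an arc of the cycle. Vertices of $H_0$ have distinct levels, so one of $g_i,s_j$ lies strictly inside some maximal cycle $Q$. The other is either inside $Q$ or a corner of level $\ell_m(Q)$, and such a corner is inward. Thus both objects belong to $\mathcal O_Q$. The whole cycle then lies in one set $\mathcal O_Q$, whose coloring is valid. This is a contradiction. ∎

*Proof of Theorem IV.1.* Repeatedly remove any object of in-degree or out-degree at most one. Lemmas IV.1 and IV.3 color the objects that remain. Restore the removed objects in reverse order, avoiding the color of the single in-neighbor or out-neighbor, if there is one. The coloring stays valid, and Observation III.2 gives $2n-\lceil n/3\rceil=\lfloor5n/3\rfloor$.

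The lower bound adapts the three-object example of [2]. In the norm with open unit ball $K-K$, two translates of $K$ overlap exactly when their centers are at distance less than one. Choose $c_1,c_2,c_3$ at pairwise distance one with $c_1+c_2+c_3=0$. Put $s_i=c_i+K$ and $g_i=-c_i+K$. For distinct $i,j,k$,
$$\|c_i+c_j\|=\|c_k\|=\tfrac13\|(c_k-c_i)+(c_k-c_j)\|\le\tfrac23 .$$
The three objects are mutually blocking, and Observation III.2 applies. ∎

**Remark 1.** Given the drawing, the coloring can be found in polynomial time. The induction makes $O(n)$ calls, and the Brightwell–Trotter orders are computable in linear time [10]. The result also allows objects to have different nonnegative grasp costs. Moving the most expensive color class directly keeps the total within $5/3$ of the cost of grasping every object once.

## V. TORO with Rotated Footprints

Theorem IV.1 rules out four mutually blocking discs. This section shows that no other convex shape has this property. Here, $K$ denotes a compact convex set with nonempty interior. A *copy* is an image of $K$ under a rotation and a translation, and copies overlap when their interiors meet.

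**Theorem V.1.** *If $K$ is not a disc, there are four mutually blocking objects whose footprints are copies of $K$. For every $n$, some instance with $n$ such objects requires $\lfloor 7n/4\rfloor$ actions.*

### A. Perturbing a Contact

The construction places four copies in a ring and perturbs them. The perturbation needs contacts with well-defined curvature, which exist without any smoothness assumption. The standard facts about convex curves used below can be found in [11].

Let $\nu(\varphi)=(\cos\varphi,\sin\varphi)$, and let $h(\varphi)=\max_{z\in K}z\cdot\nu(\varphi)$ be the support function.

- A boundary point $x$ is *regular* if the outer normal angle $\theta$, as a function of arc length, is differentiable there. Write $\kappa\ge0$ for the derivative, $N_x$ for the normal line, and $c_x=x-\nu(\theta(x))/\kappa$ for the center of curvature. If $\kappa=0$, then $c_x=\infty$, which lies on no line.
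- A direction $\varphi$ is *regular* if the one-sided derivatives of $h$ agree and are differentiable at $\varphi$. The support point $p_\varphi=h\nu+h'\nu'$ is then unique. Write $\varrho=h+h''\ge0$ for the radius of curvature, $N_\varphi=p_\varphi+\mathbb R\nu$ for the normal line, and $c_\varphi=p_\varphi-\varrho\nu=h'\nu'-h''\nu$ for the center of curvature.

Almost every boundary point and almost every direction is regular. A regular pair $(x,\varphi)$ is *degenerate* if $c_x\in N_\varphi$ or $c_\varphi\in N_x$.

**Lemma V.1.** *Suppose that $K$ is not a disc and that its boundary does not contain two perpendicular segments. Then there is a regular point $x$ such that:*

*(i) the support point in direction $\theta(x)+\pi/2$ is unique;*

*(ii) for arbitrarily small $\delta>0$, both directions $\theta(x)+\pi/2\pm\delta$ are regular and form nondegenerate pairs with $x$.*

*Proof.* See Appendix A. ∎

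Now let copies $L$ and $U$ touch at the origin, with $L$ below the horizontal axis and $U$ above it. Assume that the origin is a regular point of $L$, with curvature $\kappa$. Assume also that the downward direction is regular for $U$, with radius $\varrho$.

Obtain $L_t$ by rotating $L$ through the angle $at$ about $(0,d)$ and then translating by $t^2v$. Obtain $U_t$ by rotating $U$ through $bt$ about $(0,e)$ and then translating by $t^2w$. Put
$$\lambda=a(1+\kappa d),\qquad \mu=b(e-\varrho).$$
The factors in parentheses vanish exactly when the respective pivot is the center of curvature.

**Lemma V.2.** *If $\lambda\mu<0$, the vertical components of $v$ and $w$ can be chosen so that the following holds for any horizontal components and all sufficiently small $t>0$: $L_t$ overlaps $U$, $L$ overlaps $U_t$, and $L_t$ is disjoint from $U_t$.*

*Proof.* See Appendix B. ∎

### B. Four Mutually Blocking Copies

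*Proof of Theorem V.1.* It suffices to find two rings $K_1,\dots,K_4$ and $K_1',\dots,K_4'$, each made of pairwise non-overlapping copies, such that $K_i'$ overlaps $K_{i-1}$, $K_i$, and $K_{i+1}$. Indices are taken modulo four. The objects with starts $K_i$ and goals $K'_{i+2}$ are then mutually blocking, and Observation III.2 gives $2n-\lceil n/4\rceil=\lfloor7n/4\rfloor$.

Both cases below use one calculation. Suppose that $K$ lies in the quadrant $\{X\le0,Y\le0\}$ and contains $x=(0,-A)$ and $p=(-C,0)$. The clockwise quarter turn that takes $x$ to $p$ has center
$$O_0=\tfrac12(A-C,\;C-A).\tag{4}$$
This point is either outside the quadrant or equal to the origin. Note also that a convex set is disjoint from its half-turn about any point outside it.

**Case 1: The boundary contains two perpendicular segments.** Put them on the axes, and choose $x$ and $p$ in their relative interiors. Repeated quarter turns about $O_0$ produce four copies. Consecutive copies are separated by a line. Opposite copies do not overlap, since $O_0$ is not interior to $K$. The four images of the chord $xp$ form a square.

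Build a second ring from nearby values $(A',C')\ne(A,C)$ with $A'^2+C'^2=A^2+C^2$. Move it so that corresponding chords of the two rings coincide. Near a corner of the square, the two copies from one ring fill complementary half-planes. The dividing line differs between the rings because $A'/C'\ne A/C$. So at each corner, both copies from one ring overlap both copies from the other, as required.

**Case 2: There are no such segments.** Take $x$ and a small $\delta$ from Lemma V.1. Write $\theta=\theta(x)$ and $\varphi_\pm=\theta+\pi/2\pm\delta$, and let $p_\pm$ be the corresponding support points.

Let $T$ be the orientation-preserving motion that takes $x$ to $p_+$ and turns $\nu(\theta)$ into $-\nu(\varphi_+)$. It turns $\nu(\varphi_-)$ into $\nu(\theta)$. Put $K_1=K$ and $K_2=T(K)$. Let $K_3$ and $K_4$ be their half-turns about the midpoint $O$ of $x$ and $T(p_-)$. Consecutive copies touch with opposite normals. Each contact has the form required by Lemma V.2, with $L=K_{i+1}$ and $U=K_i$.

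To check the opposite copies, let $\delta\to0$. Then $p_\pm$ tend to the unique support point $p$ in direction $\theta+\pi/2$. In the quadrant coordinates, $T$ tends to the quarter turn about $O_0$, and $O$ tends to $O_0$.

If $O_0\in K$, then (4) gives $A=C$ and $O_0=(0,0)$. The uniqueness of $p$ forces $A=C=0$, which makes the regular point $x$ a corner. Hence $O_0$ lies outside $K$ and outside its quarter turn. Fix $\delta$ small enough that $O\notin K_1\cup K_2$. Opposite copies are then at positive distance.

Let $z_i$ be the intersection of the two contact normals of $K_i$. By nondegeneracy, $z_i$ is not the center of curvature at either contact. Obtain $K_i'$ by rotating $K_i$ through $\varepsilon_it$ about $z_i$, where $\varepsilon_i=\pm1$, and then translating by $t^2v_i$.

At the contact between $K_i$ and $K_{i+1}$, the product $\lambda\mu$ equals $\varepsilon_i\varepsilon_{i+1}m_i$ for a constant $m_i\ne0$. The half-turn symmetry gives $m_1=m_3$ and $m_2=m_4$. Choose the signs successively so that the first three products are negative. The four products multiply to $(m_1m_2)^2>0$, so the fourth is negative too.

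Lemma V.2 now prescribes one normal component of $v_i$ at each contact of $K_i$. The two normals are linearly independent, so both prescriptions can be met. For small $t$, consecutive primed copies are disjoint and $K_i'$ overlaps $K_{i\pm1}$. By continuity, opposite primed copies are disjoint and $K_i'$ overlaps $K_i$. ∎

### C. Pseudodiscs

Regions bounded by Jordan curves are *pseudodiscs* if any two of their boundaries meet in at most two points. If the $2n$ footprints of an instance are pseudodiscs, its overlap graph is planar [2], [12].

**Theorem V.2.** *Every instance with a planar overlap graph can be solved with at most $\lfloor7n/4\rfloor$ actions. For every $n$, this many are required by an instance whose $2n$ footprints are congruent convex pseudodiscs.*

*Proof.* By Euler's formula for bipartite graphs, any $m\ge2$ objects span at most $4m-4$ arcs. One of them therefore has out-degree at most three among them. Remove it, color the rest inductively with four colors, and give it a color that none of its out-neighbors has. This coloring is valid, which proves the upper bound. (Such a coloring also follows from [8].)

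For the lower bound, let $f$ be a smooth $2\pi$-periodic function whose only critical points are $0$ and $\pi/2$, with $f''\ne0$ at both. Let $K$ have radial function $1+\eta f$, where $\eta>0$ is small enough for the curvature to be positive.

The normals at polar angles $0$ and $\pi/2$ are perpendicular and meet at the origin. Since $f''\ne0$, the origin is neither center of curvature. The construction of Case 2 thus applies with $\delta=0$, and each pivot $z_i$ is the image of the origin.

About $z_i$, the radial functions of $K_i'$ and $K_i$ differ by $-\varepsilon_it\eta f'+O(t^2)$ in the $C^1$ norm. For small $t$, this difference has exactly two zeros. Copies at consecutive positions, from either ring, can meet only near the original contact. There, one boundary is a strictly convex graph and the other is a strictly concave graph, so they meet at most twice. Copies at opposite positions are disjoint. The eight copies are therefore pseudodiscs, and Observation III.2 completes the proof. ∎

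**Remark 2.** The overlap graph of four mutually blocking objects is the cube, with partners at antipodal vertices. In every plane drawing, all four outer corners are inward. This is why planarity alone cannot prove Theorem IV.1.

## VI. Conclusion

With unlimited buffers, the worst case of labeled tabletop rearrangement is $\lfloor5n/3\rfloor$ actions for discs and for homothetic convex footprints, and $\lfloor7n/4\rfloor$ actions for pseudodiscs. When orientations are unrestricted, every non-circular convex shape has instances that require $\lfloor7n/4\rfloor$ actions.

The last result is only a lower bound, because rotated copies need not have a planar overlap graph. The exact worst case for congruent squares, or for nearly circular ellipses, remains open.

## Appendix A: Proof of Lemma V.1

Only countably many directions are normal to a boundary segment. By assumption, a direction perpendicular to one of these has a single support point. So (i) holds for almost every $x$.

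**Degenerate pairs.** Fix a regular $x$ with $c_x\neq\infty$. The condition $c_x\in N_\varphi$ reads $h'(\varphi)=c_x\cdot\nu'(\varphi)$. At a regular solution that is a limit of other regular solutions, differentiation gives $h''=-c_x\cdot\nu$. Hence $c_\varphi=c_x$.

Likewise, fix a regular $\varphi$. The condition $c_\varphi\in N_x$ reads $(x-c_\varphi)\cdot\nu'(\theta(x))=0$. At a non-isolated regular solution, differentiation by arc length gives $\kappa\,(x-c_\varphi)\cdot\nu(\theta(x))=1$. Hence again $c_x=c_\varphi$.

Isolated solutions are countable. By Fubini's theorem, the degenerate pairs with $c_x\ne c_\varphi$ form a null set.

**Consequences of failure.** Suppose that the lemma is false. Then, for almost every $x$ and almost every sufficiently small $\delta$, one of the directions $\varphi=\theta(x)+\pi/2\pm\delta$ satisfies $c_\varphi=c_x$. Thus
$$\{\varphi:c_\varphi=c_x\}\text{ has lower density at least }\tfrac12\text{ at }\theta(x)+\pi/2.\tag{5}$$
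In particular, $c_x$ is finite, so $\kappa>0$ almost everywhere.

Since $\theta$ is monotone, $\int_{\theta^{-1}(Z)}\kappa\le|Z|$ for every Borel set $Z$ of directions. The preimage of a null set is therefore null. The image of arc length under $\theta$ is the distribution $h+h''$, so this measure is absolutely continuous, with density $\varrho$. It follows that $h'$ is absolutely continuous.

For almost every $x$, the direction $\theta(x)$ is regular, with $\varrho=1/\kappa$ and $c_{\theta(x)}=c_x$. Also, for almost every $x$, the measurable map $\varphi\mapsto c_\varphi$ is approximately continuous at $\theta(x)+\pi/2$. Together with (5), this gives
$$c_\varphi=c_{\varphi+\pi/2}\quad\text{for almost every $\varphi$ with }\varrho(\varphi)>0 .$$

**The shape is a disc.** Take the scalar product of this identity with $\nu(\varphi)$. For these directions, it gives $\varrho(\varphi)=W(\varphi)$, where
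$$W(\varphi)=h(\varphi)+h'(\varphi+\pi/2)=h(\varphi)-p_{\varphi+\pi/2}\cdot\nu(\varphi).$$
The last expression is nonnegative wherever it is defined. So $\varrho\le W$ almost everywhere, including where $\varrho=0$.

Over a full period, both $\varrho$ and $W$ have the same integral as $h$. Hence they agree almost everywhere, that is, $h''(\varphi)=h'(\varphi+\pi/2)$. The Fourier coefficients of $h$ then satisfy $-m^2\hat h_m=i^{m+1}m\,\hat h_m$. They vanish for $|m|\ge2$, so $K$ is a disc. This is a contradiction. ∎

## Appendix B: Proof of Lemma V.2

Rescale the plane by $(X,Y)\mapsto(X/t,Y/t^2)$. In these coordinates, the motion of $L$ converges, as $t\to0$, to the affine map
$$(X,Y)\mapsto\left(X+ad,\;Y+aX+\tfrac12a^2d+v_Y\right).$$
The same formula holds for $U$, with $b,e,w$ in place of $a,d,v$.

The upper boundary of $L$ converges locally uniformly to $-\kappa X^2/2$, and its lower boundary tends to $-\infty$. So the upper boundary $f_t$ of $L_t$ converges locally uniformly to
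$$f(X)=-\tfrac12\kappa X^2+\lambda X+\sigma,\qquad \sigma=v_Y-\tfrac12ad\lambda .$$

By the regularity of the downward direction, the lower supporting line of $U$ with slope $u$ touches at a point that tends to $(\varrho u,\varrho u^2/2)$. The limiting motion adds $b$ to slopes. Hence, for each $u$, the set $U_t$ has a lower supporting line whose slope tends to $u$ and whose point of contact tends to
$$q(u)=\left(\varrho u+\mu,\;\tfrac12\varrho u^2+\tau\right),\qquad \tau=w_Y+\tfrac12b\mu .$$

Put $u_0=(\lambda-\kappa\mu)/(1+\kappa\varrho)$, so that $f'(\varrho u_0+\mu)=u_0$. The height of $q(u_0)$ above the graph of $f$ is
$$\Delta=\tau-\sigma+\frac{\kappa\mu^2-\varrho\lambda^2-2\lambda\mu}{2(1+\kappa\varrho)}.\tag{6}$$

If $\Delta<0$, then for small $t$ a point of $U_t$ lies in the interior of $L_t$. The two copies overlap.

If $\Delta>0$, the line of slope $u_0$ through $q(u_0)$ lies above $f$ everywhere, by concavity. Let $F_t$ be the maximum of the three supporting lines of $U_t$ with limiting slopes $u_0-1$, $u_0$, and $u_0+1$. The convex functions $F_t-f_t$ converge locally uniformly to a positive function that tends to infinity in both directions. By convexity, they are positive on their whole domains for small $t$. The two copies are then disjoint.

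Formula (6) also applies when one copy stays fixed. The values for the pairs $(L_t,U)$ and $(L,U_t)$ are
$$\Delta_L=-\sigma-\frac{\varrho\lambda^2}{2(1+\kappa\varrho)},\qquad \Delta_U=\tau+\frac{\kappa\mu^2}{2(1+\kappa\varrho)} .$$
Therefore $\Delta=\Delta_L+\Delta_U+M$, where $M=-\lambda\mu/(1+\kappa\varrho)>0$. Choose $v_Y$ and $w_Y$ so that $\Delta_L=\Delta_U=-M/3$. Then $\Delta=M/3>0$, and all three claims follow. ∎
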